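# Calibration in RKHSs with Infinite Dimensional Outputs: A Multiplier Theorem for Robust Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output kernel regression reduces structured prediction to regression in a Hilbert space. With the square loss, the reduction obeys a square-root comparison inequality whose constant does not depend on the number of labels. Laforgue et al. (2020) made the Huber and $\epsilon$-insensitive losses trainable in this setting, and left their calibration open. We settle the question for the class of target losses that least squares handles. A *Multiplier Theorem* gives the best comparison function over all decoders, up to constants, for every normalized output kernel and every Huber-type loss. Once the Huber threshold is below half the diameter of the outputs, calibration holds if and only if the kernel is characteristic. Gaussian kernels pass this test, but their comparison function can be logarithmic, and on the $d$-cube a square-root inequality needs a constant $d^{\Omega(d)}$. Yet an entrywise change of the output Gram matrix and a reweighted decoder restore the square-root inequality, with a constant that depends only on the threshold and is optimal up to a logarithm. Random tube widths then give a machine that is at once robust, sparse and consistent.

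## 1. Introduction

Molecules, label sets and other structured objects can be predicted by embedding them in the feature space of an output kernel, solving a regression problem there, and decoding the result (Brouard et al., 2016). For the square loss, this scheme is well understood. The regression function is the conditional mean of the features, so it determines the best decision for every target loss that is affine in them. The excess target risk is then at most a constant times the square root of the excess regression risk (Ciliberto et al., 2016, 2020). The constant does not involve the number of labels. This is essential, since label sets are usually exponentially large (Osokin et al., 2017).

The Double Representer Theorem of Laforgue et al. (2020) removed the computational reason for using the square loss. It allows training with the Huber loss, which limits the influence of outliers, and with $\epsilon$-insensitive losses, which discard training points. These authors proposed the calibration of the new surrogates as a research direction, and suggested that the *loss trick* used for decoding should carry over. The difficulty is that a robust minimizer is a weighted mean whose weights depend on the minimizer itself. It is not a function of the conditional mean, so the existing theory does not apply.

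We show that the answer depends on what happens to functions of the output RKHS when they are *multiplied* by the inverse weights. With a linear kernel, the products leave the space, and no decoder is consistent. With a Gaussian kernel, they can be approximated, but only at a prohibitive cost in norm. We then construct, from any normalized kernel, an RKHS that contains the products with a dimension-free bound. Robust surrogates can thus match the guarantee of least squares, but they need the infinite or exponentially large output dimension that duality makes affordable.

Section 2 sets up the problem and states the Multiplier Theorem. Section 3 determines which kernels give calibration, and at what price. Section 4 derives a learning algorithm and discusses earlier work. All proofs are in the Appendix.

## 2. Calibration in Output Kernel Regression

Let $\mathcal Z$ be a compact metric space with at least two points. Let $k$ be a continuous kernel on $\mathcal Z$ with constant diagonal, whose feature map $\phi:\mathcal Z\to\mathcal Y$ is injective. We write $\mathcal A$ for the space of functions $g=c+\langle\chi,\phi(\cdot)\rangle$, and $|g|$ for the least $\|\chi\|$ in such a representation. So $\mathcal A$ is the RKHS of $k$ together with the constants.

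**Definition 1.** A *target loss* is a continuous function $\Delta:\mathcal D\times\mathcal Z\to\mathbb R$, where $\mathcal D$ is a compact space of decisions. It is *admissible* if every difference $\Delta(a,\cdot)-\Delta(a',\cdot)$ lies in $\mathcal A$ and has seminorm at most $1$.

Up to scaling, this covers the kernel loss $\|\phi(a)-\phi(z)\|^2$ and the losses implicitly embedded by $\phi$ in the sense of Ciliberto et al. (2020).

Let $\rho:\mathbb R_+\to\mathbb R_+$ be convex and nondecreasing. For a distribution $P$ on $\mathcal Z$, thought of as the law of the label given the input, put $F_P(h)=\int\rho(\|h-\phi(z)\|)\,dP(z)$. The surrogate and target regrets are
$$S(h,P)=F_P(h)-\min F_P,\qquad T_\Delta(a,P)=\int\Delta(a,\cdot)\,dP-\min_{a'}\int\Delta(a',\cdot)\,dP .$$
A decoder $\mathrm{dec}:\mathcal Y\to\mathcal D$ is *Fisher consistent* for $\Delta$ if $S(h,P)=0$ implies $T_\Delta(\mathrm{dec}(h),P)=0$.

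**Definition 2.** The *comparison function* of $(\rho,k)$ is
$$\zeta(t)=\sup_{\Delta\text{ admissible}}\ \inf_{\mathrm{dec}}\ \sup\big\{T_\Delta(\mathrm{dec}(h),P):\ S(h,P)\le t^2\big\}.$$
The pair is *calibrated* if $\zeta(t)\to0$ as $t\to0$. It obeys a *square-root inequality with constant $B$* if $\zeta(t)\le Bt$ for all $t>0$.

For $\rho(r)=r^2/2$, one may take $B=\sqrt2$ whatever the kernel. Decoders are unrestricted in Definition 2, so lower bounds on $\zeta$ hold regardless of computation. We mainly study the following Huber-type losses.

**Assumption 1.** The function $\rho$ is convex, $\rho(0)=0$, and $\rho'(r)=r/v(r)$. Here $v$ is $L$-Lipschitz, equal to $1$ on $[0,\kappa_0]$ and strictly increasing on $[\kappa_0,\infty)$, for some $\kappa_0\in[0,\infty]$.

The Huber loss of parameter $\kappa$ has $v(r)=\max(1,r/\kappa)$ and $\kappa_0=\kappa$. The pseudo-Huber loss $\kappa\sqrt{\kappa^2+r^2}-\kappa^2$ has $v(r)=\sqrt{1+r^2/\kappa^2}$ and $\kappa_0=0$. The square loss has $\kappa_0=\infty$.

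**Notation.** $R$ is the diameter of $\phi(\mathcal Z)$, and $V=1+LR$. The means $\mu_P=\int\phi\,dP$ form a compact convex set $M$. We put $r_h(z)=\|h-\phi(z)\|$ and $v_h=v\circ r_h$, shortened to $r_a$ and $v_a$ when $h=\phi(a)$. Note that $r_h^2\in\mathcal A$, and that $1\le v_h\le V$ for $h\in M$.

### 2.1 The Multiplier Theorem

For a distribution $Q$, let $\widetilde Q$ be the distribution proportional to $v_{\mu_Q}\,Q$. This reweighting undoes the effect of the robust loss. Let also
$$\sigma(t)=\sup\big\{\|\mu_P-\mu_{P'}\|:\ S(h,P)\le t^2\text{ and }S(h,P')\le t^2\text{ for some }h\big\}.$$

**Lemma 1.** Under Assumption 1:

1. $\nabla F_P(h)=\int (h-\phi)/v_h\,dP$, and $\|\nabla F_P(h)\|^2\le2S(h,P)$.
2. $S(h,\widetilde Q)\le\frac12\|h-\mu_Q\|^2$. In particular, $\mu_Q$ minimizes $F_{\widetilde Q}$.
3. $\sigma/2\le\zeta\le\sigma$. The first inequality holds for every $\rho$.

We now introduce the centered multiplication operators
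$$W_Qf=v_{\mu_Q}\cdot\Big(f-\int f\,d\widetilde Q\Big),$$
and measure how far they move functions out of $\mathcal A$ by
$$\omega(t)=\sup_Q\ \sup_{f\in\mathcal A,\ |f|\le1}\ \inf_{g\in\mathcal A}\Big\{\|W_Qf-g\|_{L^1(Q)}+t\,|g|\Big\}.$$

**Theorem 1 (Multiplier Theorem).** Under Assumption 1, for $0<t\le R$,
$$\frac{t+\omega(t)}{4V^2}\ \le\ \zeta(t)\ \le\ 4V^2\,\big(t+\omega(t)\big).$$
A square-root inequality holds if and only if the $W_Q$ map $\mathcal A$ into itself and are uniformly bounded. If it holds with constant $B$, then $|W_Qf|\le4V^2B\,|f|$ for all $Q$ and all $f\in\mathcal A$.

See Appendix A.2 for the proof. The theorem replaces an optimization over target losses and decoders by an approximation problem in the output RKHS.

## 3. Application to Robust Losses

We first ask when calibration holds, then how good it is for usual kernels, and finally how good it can be made.

### 3.1 Which Output Kernels Give Calibration

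Call a finite signed measure $\nu$ a *dependence* if $\nu(\mathcal Z)=0$ and $\int\phi\,d\nu=0$. The kernel is *characteristic* if the only dependence is $0$. The labels that the loss never downweights form the set
$$\mathcal C=\{z:\ r_b(z)\le\kappa_0\text{ for all }b\in\mathcal Z\}.$$

**Theorem 2.** Under Assumption 1, $(\rho,k)$ is calibrated if and only if every dependence is supported by $\mathcal C$. If $\kappa_0<R/2$, then $\mathcal C$ is empty, and $(\rho,k)$ is calibrated if and only if $k$ is characteristic.

In the latter case, a robust minimizer that determines the mean of the features must determine the whole distribution. The output dimension is therefore at least $\#\mathcal Z-1$, and is infinite for infinite label sets.

Theorem 2 concerns all admissible losses together. The next result treats $\epsilon$-insensitive surrogates, and shows that failures already occur for the most common target losses.

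**Proposition 1.**

1. The $\epsilon$-SVR loss $(r-\epsilon)_+$ is never calibrated. A loss vanishing on $[0,\epsilon]$ is not calibrated if some non-Dirac $P$ has a minimizer within distance $\epsilon$ of a feature. This always happens when $\epsilon>0$ and $\mathcal Z$ is infinite.
2. Let $\mathcal Z=\{\pm1\}^d$, $d\ge2$, with the linear kernel, so that $R^2=4d$. Under Assumption 1 with $\kappa_0^2<4d-3$, no decoder is Fisher consistent for the Hamming loss.
3. Let $\mathcal Z$ be finite and let $\phi(a),\phi(b)$ be a closest pair of features. Suppose that a third feature is not equidistant from them and lies farther than $\kappa_0$ from their midpoint. Under Assumption 1, the pre-image decoder $h\mapsto\arg\min_z\rho(r_h(z))$ is not Fisher consistent for the kernel loss.

Item 2 is the setting of the multi-label experiment of Laforgue et al. (2020), and item 3 concerns their decoder.

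### 3.2 The Price of Smooth Kernels

Gaussian kernels are characteristic, hence calibrated. However, the guarantee they provide is very weak.

**Theorem 3.**

1. Let $\mathcal Z\subset\mathbb R^d$ be convex and $k$ Gaussian. A loss satisfying Assumption 1 obeys a square-root inequality if and only if it equals the square loss on $[0,R]$.
2. Let $\mathcal Z=\{\pm1\}^d$ and $k(z,z')=\exp(-\gamma\|z-z'\|^2/(4d))$, so that $R^2=2-2e^{-\gamma}$. For the Huber loss with fixed $\gamma>0$ and $0<\kappa<R$, any square-root inequality has constant $B\ge d^{\Omega(d)}$.
3. Let $\mathcal Z=\mathbb R/2\pi\mathbb Z$ and $k(z,z')=K(z-z')$, with $K(\theta)=\sum_{j\ge0}\lambda_j\cos j\theta$ and $K(0)=1$. Assume that $\lambda_j>0$ for $j\ge1$, that $j^4\lambda_j$ is eventually nonincreasing, and that $K'<0$ on $(0,\pi)$. For the Huber loss with $0<\kappa<R$, as $t\to0$,
$$\zeta(t)\asymp 1/N(t),\qquad N(t)=\max\{N:\ N\lambda_N\ge t^2\}.$$

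For Sobolev kernels, $\lambda_j\propto j^{-2s}$ with $s\ge2$, item 3 gives $\zeta(t)\asymp t^{2/(2s-1)}$. For the Gaussian kernel on the unit circle, $\log(1/\lambda_j)\sim j\log j$, so
$$\zeta(t)\asymp\frac{\log\log(1/t)}{\log(1/t)} .$$

### 3.3 A Dimension-Free Comparison Inequality

Theorem 1 also indicates the remedy: an RKHS in which products have small norm. Let $k_0$ be any kernel as in Section 2 with $k_0(z,z)=1$, and define
$$k_1=1-\sqrt{1-k_0}.$$

**Assumption 2.** Every difference $\Delta(a,\cdot)-\Delta(a',\cdot)$ lies in the unit ball of the RKHS of $k_0$.

The Double Representer Theorem delivers predictions of the form $h=\sum_j\beta_j\phi(z_j)$. Let $\bar h$ be the projection of $h$ on the centered ball of radius $\|\phi(z)\|$. We decode with the *reweighted loss trick*
$$\mathrm{dec}(h)\in\arg\min_{a\in\mathcal D}\ \sum_j\beta_j\,v_{\bar h}(z_j)\,\Delta(a,z_j).\tag{1}$$

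**Theorem 4.** Let $0<\kappa\le1$, and consider either

- the Huber loss with output kernel $k=k_1+\kappa^2\mathbf 1\{z=z'\}$, for $\mathcal Z$ finite of any size, or
- the pseudo-Huber loss with output kernel $k=k_1$, for any $\mathcal Z$.

Under Assumption 2, decoder (1) satisfies, for all $h$ and $P$,
$$T_\Delta(\mathrm{dec}(h),P)\le B_\kappa\sqrt{S(h,P)},\qquad B_\kappa=\frac8\kappa\log\frac{2e}{\kappa}.$$
Conversely, take either loss and any output kernel. If every $\Delta$ satisfying Assumption 2 has a decoder with $T_\Delta\le B\sqrt S$, then $B\ge\sqrt{1-k_0(a,b)^2}\,/(\sqrt2\,\kappa)$ for all labels $a,b$.

The key fact is that $mk_1-k_1^m$ is a positive semi-definite kernel for every $m\ge1$. A product of $m$ unit-norm functions in the RKHS of $k_1$ therefore has norm at most $\sqrt m$.

**Remark 1.** Take for $k_0$ the Gaussian kernel on the cube, with Assumption 2 describing the target losses. The constant $B_\kappa$ is free of $d$, in contrast with Theorem 3.2. The regression step also remains robust. If a label $a$ has probability $1-\eta>1/2$, Lemma 1 shows that every Huber minimizer is within $\kappa\eta/(1-\eta)$ of $\phi(a)$, wherever the remaining mass lies.

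## 4. Application to Structured Prediction

Let $\mathcal D=\mathcal Z$ be finite, let $\rho$ be the Huber loss, and let $k$ be as in Theorem 4. We observe $n\ge2$ i.i.d. copies $(x_i,z_i)$ of $(X,Z)$. We learn in the vector-valued RKHS of $\mathcal K=k_{\mathcal X}\mathbf I_{\mathcal Y}$, where $k_{\mathcal X}(x,x)\le1$.

### 4.1 A Robust, Sparse and Consistent Machine

By Proposition 1, a fixed tube that discards noisy labels destroys calibration. A random tube does not, because
$$\mathbb E\,\kappa(r-\epsilon)_+=\int_0^\kappa(r-s)_+\,ds=\rho(r)\qquad\text{for }\epsilon\text{ uniform on }[0,\kappa].\tag{2}$$
We thus draw independent widths $\epsilon_i$ from this law and let $\hat h$ solve
$$\min_{h\in\mathcal H_{\mathcal K}}\ \frac1n\sum_{i=1}^n\kappa\big(\|h(x_i)-\phi(z_i)\|-\epsilon_i\big)_++\frac\Lambda2\|h\|^2_{\mathcal H_{\mathcal K}}.\tag{3}$$
Its dual is the $\epsilon$-SVR dual (D3) of Laforgue et al. (2020), with one threshold per row and row norms bounded by $\kappa$. Its solution has the form $\hat h(x)=\sum_j\beta_j(x)\phi(z_j)$.

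> **Algorithm 1. Random-tube output kernel regression**
>
> 1. Set $K^Y_{ij}=1-\sqrt{1-k_0(z_i,z_j)}+\kappa^2\mathbf 1\{z_i=z_j\}$.
> 2. Draw $\epsilon_1,\dots,\epsilon_n$ uniformly on $[0,\kappa]$ and solve (3).
> 3. At a new input $x$, compute $\beta=\beta(x)$. If $\beta^\top K^Y\beta>1+\kappa^2$, scale $\beta$ down to reach equality.
> 4. Set $r_j^2=1+\kappa^2+\beta^\top K^Y\beta-2(K^Y\beta)_j$.
> 5. Return $\hat f(x)\in\arg\min_a\sum_j\beta_j\max(\kappa,r_j)\,\Delta(a,z_j)$.

Step 5 is the combinatorial problem already solved when decoding least squares. The new weights cost $O(n^2)$ operations.

### 4.2 Stability Analysis

Let $\mathcal R(f)=\mathbb E\,\Delta(f(X),Z)$, with infimum $\mathcal R^*$, and let $\eta^*=\inf_f\mathbb P(f(X)\ne Z)$. Let $\mathcal E(h)=\mathbb E\,S(h(X),P_{Z|X})$ be the excess Huber risk. Call $i$ a *support vector* if $\|\hat h(x_i)-\phi(z_i)\|\ge\epsilon_i$. All other points have a zero dual variable.

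**Theorem 5.** Let
$$e_n=\inf_{h\in\mathcal H_{\mathcal K}}\big\{\mathcal E(h)+\Lambda\|h\|_{\mathcal H_{\mathcal K}}^2\big\}+\frac{2\kappa^2}{\Lambda n}.$$
Under Assumption 2, Algorithm 1 satisfies
$$\mathbb E\,\mathcal R(\hat f)-\mathcal R^*\le B_\kappa\sqrt{e_n},\qquad \frac{\mathbb E\,\#\{\text{support vectors}\}}n\le2\eta^*+\frac{\sqrt{2e_n}}\kappa .$$
The first bound also holds when (3) is replaced by plain Huber regression.

Take $\Lambda=\kappa/\sqrt n$. If $\mathcal H_{\mathcal K}$ is dense in $L^1$, then $e_n\to0$ and the method is consistent. If $\mathcal E(h^*)=0$ for some $h^*\in\mathcal H_{\mathcal K}$, then $e_n\le\kappa(\|h^*\|^2+2)/\sqrt n$. This gives the rate $n^{-1/4}$ obtained by Ciliberto et al. (2016) for least squares, with no explicit dependence on $\#\mathcal Z$.

### 4.3 Related Work

Nowak-Vila et al. (2019) and Blondel (2019) extend the least squares theory to surrogates of Bregman type, and also correct the decoder. Their minimizers are functions of the conditional mean, unlike ours. Mohri and Zhong (2026) obtain linear rates for surrogates that sum over all labels. The closest result for a robust radial loss is that of Cabannes et al. (2022), who show that the geometric median of one-hot features is consistent for the 0–1 loss. A single target loss can thus be calibrated although the whole class is not. Lambert et al. (2022) and El Ahmad et al. (2023) study robust or Lipschitz losses for the regression problem itself.

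Several of our tools come from elsewhere.

- The weighted mean form of kernel M-estimators appears in Kim and Scott (2012). It readily gives calibration for characteristic kernels. The substance of Theorem 2 is the converse.
- Lemma 1.3 combines the elicitation viewpoint of Agarwal and Agarwal (2015) with the moduli of Donoho and Liu (1991), and $\omega$ is built from Peetre's $K$-functional. Theorem 3.1 adapts the classical proof that Fock spaces have only constant multipliers.
- The kernel $k_1$ is a distance kernel (Sejdinovic et al., 2013). Shalev-Shwartz et al. (2011) use power series kernels to absorb nonlinearities, and Das and Giannakis (2023) study RKHSs that are algebras.
- The value $2\eta^*$ is the limiting support vector fraction found by Steinwart (2003) for the binary SVM. Proposition 1.1 parallels the obstruction of Bartlett and Tewari (2007) for fixed losses. Keeping points with a probability that grows with the residual recalls local case-control sampling (Fithian and Hastie, 2014).

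## 5. Conclusion

The calibration of robust output kernel regression is governed by multiplication in the output RKHS. This yields the optimal comparison function up to constants, shows that full dimensional outputs are necessary, and leads to a robust and sparse method with a dimension-free guarantee. The logarithm in $B_\kappa$, a classification for each individual target loss, and the empirical behavior of Algorithm 1 remain open.

## A. Technical Proofs

Projecting $h$ on a closed convex set that contains the features cannot increase any residual, and so cannot increase $S(h,P)$. In particular, one may take $h\in M$ in the definition of $\sigma$.

### A.1 Proof of Lemma 1

For $r<s$ we have $0\le\rho'(s)-\rho'(r)\le(s-r)/v(r)\le s-r$. Hence both $\rho(\|\cdot\|)$ and $\frac12\|\cdot\|^2-\rho(\|\cdot\|)$ are convex. So $F_P$ is convex with a $1$-Lipschitz gradient, which gives item 1. Next, $\nabla F_{\widetilde Q}(\mu_Q)$ is proportional to $\int(\mu_Q-\phi)\,dQ=0$, and smoothness gives item 2.

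Let $h,P,P'$ be as in the definition of $\sigma(t)$, and let $\chi$ be a unit vector along $\mu_P-\mu_{P'}$. Take two decisions, with losses $0$ and $\langle\chi,\phi-(\mu_P+\mu_{P'})/2\rangle$. Whichever one is decoded from $h$ has regret $\|\mu_P-\mu_{P'}\|/2$ under $P$ or $P'$. Hence $\zeta\ge\sigma/2$.

Conversely, given $h$, choose $Q$ whose mean is the projection of $h$ on $M$, and output an optimal decision for $\widetilde Q$. If $S(h,P)\le t^2$, its regret under $P$ is at most $\|\mu_P-\mu_{\widetilde Q}\|\le\sigma(t)$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Let $h\in M$ and $S(h,P_i)\le t^2$ for $i=1,2$. Put $w_i=\int v_h^{-1}dP_i\in[1/V,1]$, $Q_i=P_i/(w_iv_h)$ and $Q=(Q_1+Q_2)/2$. Since $\nabla F_{P_i}(h)=w_i(h-\mu_{Q_i})$, Lemma 1 gives $\|h-\mu_{Q_i}\|\le\sqrt2Vt$. The same bound follows for $\|h-\mu_Q\|$ and $\|\mu_{Q_i}-\mu_Q\|$.

Let $|f|\le1$ and $\bar f=f-\int f\,d\widetilde Q$, so that $\|\bar f\|_\infty\le R$. Since $\int W_Qf\,dQ=0$,
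$$\Big|\int\bar f\,dP_i\Big|=w_i\Big|\int v_h\bar f\,dQ_i\Big|\le\Big|\int W_Qf\,d(Q_i-Q)\Big|+\sqrt2\,LRVt .$$
As $|Q_i-Q|\le Q$, the last integral is at most $\|W_Qf-g\|_{L^1(Q)}+\sqrt2Vt|g|$ in absolute value, for every $g\in\mathcal A$. Optimizing over $g$ and $f$,
$$\|\mu_{P_1}-\mu_{P_2}\|\le2\sqrt2\,V\big(\omega(t)+LRt\big)\le4V^2\big(t+\omega(t)\big).$$

**Lower bound.** Fix $Q$ and $|f|\le1$. The map
$$\mathcal N(G)=\inf_{g\in\mathcal A}\big\{\|G-g\|_{L^1(Q)}+t|g|\big\}$$
is a seminorm on $L^1(Q)$, dominated by the norm. By Hahn–Banach, there is $u$ with $\|u\|_\infty\le1$ such that $\int Gu\,dQ\le\mathcal N(G)$ for all $G$, with equality at $G=W_Qf$. Testing on $G\in\mathcal A$ gives $\int u\,dQ=0$ and $\|\int\phi u\,dQ\|\le t$.

So $Q'=(1+u)Q$ is a distribution with $\|\mu_{Q'}-\mu_Q\|\le t$. By Lemma 1.2 at $h=\mu_Q$, we have $\|\mu_{\widetilde{Q'}}-\mu_{\widetilde Q}\|\le\sigma(t)$. Therefore
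$$\mathcal N(W_Qf)=\int v_{\mu_Q}\bar f\,dQ'\le\int v_{\mu_{Q'}}\bar f\,dQ'+LRt\le V\sigma(t)+LRt .$$
Hence $t+\omega(t)\le V\sigma(t)+Vt$.

Now take $a,b$ with $r_a(b)=R$, $Q=\delta_a$ and $Q'=(1-t/R)\delta_a+(t/R)\delta_b$. Their means are at distance $t$, and $\widetilde{Q'}(\{b\})\ge t/(RV)$. Thus $\sigma(t)\ge t/V$, and $t+\omega(t)\le2V^2\sigma(t)\le4V^2\zeta(t)$.

**Square-root inequalities.** If the $W_Q$ are uniformly bounded on $\mathcal A$, take $g=W_Qf$ to get $\omega(t)=O(t)$. The range $t>R$ is covered by $\zeta\le R$.

Conversely, let $\zeta(t)\le Bt$, let $|f|\le1$, and let $Q$ have full support. Since $\omega(t)<4V^2Bt$, there are $g_t\in\mathcal A$ with $|g_t|\le4V^2B$ and $g_t\to W_Qf$ in $L^1(Q)$ as $t\to0$. Along a subsequence, their linear parts converge weakly and their constant terms converge. They thus converge pointwise and boundedly to some $g\in\mathcal A$ with $|g|\le4V^2B$. By continuity and full support, $g=W_Qf$.

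A general $Q$ is a limit in total variation of distributions $Q_j$ with full support. Then $W_{Q_j}f\to W_Qf$ uniformly, and the same compactness argument applies. ∎

### A.3 Proof of Theorem 2

The function $S$ is jointly continuous in $h\in M$ and in $P$, for the weak topology. By compactness, $\sigma(t)\to\sigma(0)$ as $t\to0$. So calibration is equivalent to $\sigma(0)=0$, that is, distributions sharing a minimizer have the same mean.

**Sufficiency.** Let $h$ minimize $F_{P_1}$ and $F_{P_2}$, and let $Q_i$ be proportional to $P_i/v_h$. Then $\mu_{Q_i}=h$ and $P_i=\widetilde Q_i$. The dependence $Q_1-Q_2$ is supported by $\mathcal C$, where $v_h=1$ because $h\in M$. So $v_hQ_1-v_hQ_2$ is a dependence. The two normalizing constants therefore agree, and $\mu_{P_1}=\mu_{P_2}$.

**Necessity.** We may assume $\kappa_0<R$, since otherwise $\mathcal C=\mathcal Z$. Let $E$ be the uniform closure of $\mathcal A$. Its annihilator is the set of dependences.

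*Step 1: each $W_Q$ maps $E$ into $E$.* Let $\nu$ be a dependence with $|\nu|(\mathcal Z)=1$, and put $Q_s=(1-s)Q+s|\nu|$ for $0<s<1$. The distributions $Q_s$ and $Q_s+s\nu$ have the same mean. Their reweightings thus share a minimizer, and hence have the same mean. For $f\in\mathcal A$, this says that $W_{Q_s}f$ has integral zero under both $Q_s$ and $Q_s+s\nu$. So $\int W_{Q_s}f\,d\nu=0$. Letting $s\to0$ and using Hahn–Banach, we get $W_Qf\in E$. This extends to $f\in E$ by continuity.

If $f\in E$ vanishes on the support of $Q$, then $W_Qf=v_{\mu_Q}f$ vanishes there too. We can thus iterate, and multiply $f$ by any polynomial in $v_{\mu_Q}$. A continuous $\psi$ that is constant on $[0,\kappa_0]$ is a continuous function of $v$. For every such $\psi$, Weierstrass' theorem gives
$$f\in E,\ \ f=0\text{ on }\operatorname{supp}Q\quad\Longrightarrow\quad\psi(r_{\mu_Q})\,f\in E.\tag{4}$$

*Step 2: cutoffs multiply $E$.* Fix $b\in\mathcal Z$. Call *cutoff* a continuous $\psi$ that vanishes on a neighborhood of $[0,\kappa_0]$. For $g\in E$,
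$$\psi(r_b)\,g=\psi(r_b)\big(g-g(b)\big)+g(b)\,\frac{\psi(r_b)}{r_b^2}\,r_b^2 .$$
Both terms are in $E$, by (4) with $Q=\delta_b$.

*Step 3: Stone–Weierstrass.* Let $I$ be the set of functions of $E$ whose support lies in $U_b=\{r_b>\kappa_0\}$. We claim that $r_a^2g\in I$ for all $a\in\mathcal Z$ and $g\in I$.

Choose a cutoff with $\psi(r_b)=1$ on the support of $g$, and put $f=\psi(r_b)(g-g(a))$. This function is in $E$ and vanishes at $a$ and $b$. Let $h=(1-s)\phi(b)+s\phi(a)$, with $s>0$ so small that $r_h\ge\kappa_0$ on the support of $f$. Applying (4) to $Q=(1-s)\delta_b+s\delta_a$ and to the function $\max(r,\kappa_0)^2$ gives $r_h^2f\in E$. Now
$$r_h^2=(1-s)\,r_b^2+s\,r_a^2-s(1-s)\,r_a(b)^2,$$
and $r_b^2f\in E$ by Step 2. Hence $r_a^2f\in E$. By Step 2 again, $r_a^2g=r_a^2f+g(a)\psi(r_b)r_a^2$ is in $E$, which proves the claim.

The functions $r_a^2$ separate points, and $\psi(r_b)\in I$ for every cutoff. By Stone–Weierstrass, $\psi(r_b)u\in E$ for every continuous $u$. So every dependence vanishes on $U_b$. These open sets cover $\mathcal Z\setminus\mathcal C$.

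Finally, every feature is at distance at least $R/2$ from one end of a diameter. So $\mathcal C$ is empty when $\kappa_0<R/2$. ∎

### A.4 Proof of Proposition 1

**Item 1.** If $h$ minimizes $F_P$ and $r_h(a)\le\epsilon$, then $h$ also minimizes $F_{\delta_a}$. The features are distinct points of a sphere, so $\mu_P\ne\phi(a)$ when $P$ is not a Dirac mass. Thus $\sigma(0)>0$.

If $0<r_a(b)\le2\epsilon$, this applies to $P=(\delta_a+\delta_b)/2$ and the midpoint of the two features. Such a pair exists by compactness when $\mathcal Z$ is infinite and $\epsilon>0$. For the $\epsilon$-SVR with $r_a(b)>2\epsilon$, it applies to $P=(2\delta_a+\delta_b)/3$. Indeed, the point of $[\phi(a),\phi(b)]$ at distance $\epsilon$ from $\phi(a)$ has $0$ in its subdifferential.

**Item 2.** Let $\mathbf 1\in\mathbb R^{d-1}$ be the all-ones vector. Let $Q_\pm$ put masses $s$, $\frac12-s$ and $\frac12$ on $(\pm1,-\mathbf 1)$, $(\pm1,\mathbf 1)$ and $(\mp1,\mathbf 1)$. Both have mean $h=(0,(1-2s)\mathbf 1)$.

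As $s\to0$, the squared residual of the first point tends to $4d-3$. The other two are equal and tend to $1$. For small $s$, the value of $v_h$ is thus strictly larger at the first point. So the first coordinate has positive mean under $\widetilde Q_+$ and negative mean under $\widetilde Q_-$. These distributions share the minimizer $h$ but have no common Hamming-optimal decision.

**Item 3.** Let $c$ be the third label, with $r_a(c)<r_b(c)$, and put $f=r_b^2-r_a^2=2\langle\phi(a)-\phi(b),\phi\rangle$. Take $Q$ on $\{a,b,c\}$ with a small positive mass at $c$ and $\int f\,dQ=0$. Then $h=\mu_Q$ is equidistant from $\phi(a)$ and $\phi(b)$, and close to their midpoint. All other features are strictly farther from $h$, since they are at distance at least $\frac{\sqrt3}2r_a(b)$ from that midpoint. Hence $v_h(a)=v_h(b)<v_h(c)$, and
$$\int fv_h\,dQ=Q(\{c\})\,f(c)\,\big(v_h(c)-v_h(a)\big)>0 .$$
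So $a$ is strictly better than $b$ under $\widetilde Q$. This persists if a little mass of $Q$ is moved from $a$ to $b$. The pre-image of $\mu_Q$ is then $b$. ∎

### A.5 Proof of Theorem 3

By Theorem 1 with $Q=\delta_a$, a square-root inequality implies
$$f\in\mathcal A,\ \ f(a)=0\quad\Longrightarrow\quad v_af\in\mathcal A,\ \ |v_af|\le4V^2B\,|f|.\tag{5}$$

**Item 1.** If $\kappa_0\ge R$, then $W_Q$ only subtracts a constant, and Theorem 1 applies.

Conversely, take $a,b$ with $r_a(b)=R$, and let $z(s)=a+s(b-a)$. Up to a linear isometry, and for some $c>0$,
$$\phi(z(s))=e^{-cs^2}\big((2c)^{j/2}s^j/\sqrt{j!}\big)_{j\ge0},$$
which is an entire $\ell^2$-valued function of $s$. By iterating (5), $(v_a^mr_a^2)(z(s))$ extends to an entire function $G_m$. It satisfies $|G_m(s)|\le(4V^2B)^mC(s)$, with $C(s)$ independent of $m$.

The identity $G_m=(G_1/G_0)^mG_0$ extends from $(0,1]$ to all complex $s$ with $G_0(s)\ne0$. Taking $m$-th roots gives $|G_1/G_0|\le4V^2B$ there. The singularities are removable, so $G_1/G_0$ is constant by Liouville's theorem. Thus $v(R)=v(0)$, that is, $\kappa_0\ge R$.

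**Item 2.** Fix $a$ and let $g=(v_a-1)r_a^2$. Since $|r_a^2|\le2$, (5) gives $|g|\le8V^2B+2$. The value $g(z)=G(j)$ depends only on the Hamming distance $j$ from $z$ to $a$. We have $G(d)=(R/\kappa-1)R^2>0$. Moreover $G(j)=0$ for $j\le\tau d$, where $\tau\in(0,1)$ solves $2-2e^{-\gamma\tau}=\kappa^2$.

Let $a^J$ be $a$ with the coordinates in $J$ flipped. The $N$-th forward difference of $G$ at $0$ is
$$D_N=\sum_{J\subseteq\{1,\dots,N\}}(-1)^{N-\#J}g(a^J).$$
It vanishes for $N\le\tau d$. Since $k$ is a product kernel,
$$\Big\|\sum_J(-1)^{\#J}\phi(a^J)\Big\|^2=(2-2e^{-\gamma/d})^N\le(2\gamma/d)^N .$$
For $d\ge2\gamma$, Newton's formula gives
$$G(d)=\sum_{N>\tau d}\binom dND_N\le2^d\,(2\gamma/d)^{\tau d/2}\,|g| .$$
As $G(d)$, $\tau$ and $V$ do not depend on $d$, we get $B\ge d^{\Omega(d)}$.

**Item 3.** Here $c,C>0$ depend only on $K$ and $\kappa$. A function with Fourier coefficients $(a_j,b_j)$ has $|g|^2=\sum_{j\ge1}(a_j^2+b_j^2)/\lambda_j$. Since $\lambda_j\le Cj^{-4}$, the function $K$ is $C^2$, and the $r_h^2$ are bounded in $C^2$ uniformly over $h\in M$.

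Fix a smooth function equal to $\sqrt{s}/\kappa$ for $s\ge\kappa^2/2$ and at most $1$ below. Let $q_h$ be its composition with $r_h^2$. Then $v_h=\max(1,q_h)$, with $q_h$ uniformly bounded in $C^2$.

*Upper bound.* The function $v_h$ is $C$-Lipschitz, and $v_h''\ge-C$ in the sense of distributions. As $v_h''$ has zero total mass, it is a measure of total variation at most $C$. If $|f|\le1$, then $\|f''\|_{L^2}\le C$. So $(W_Qf)''$ is a measure of bounded variation, and the Fourier coefficients of $W_Qf$ are at most $Cj^{-2}$. Its partial sum $g$ of order $N$ satisfies
$$\|W_Qf-g\|_\infty\le\frac CN,\qquad|g|^2\le C\sum_{j\le N}\frac1{j^4\lambda_j}\le\frac C{N^3\lambda_N}.$$
For $N=N(t)$, we have $t^2\le N\lambda_N\le CN^{-3}$. Hence $t+\omega(t)\le C/N$.

*Lower bound.* Let $N=N(t)+1$, so that $N\lambda_N<t^2$. Let $J$ be the Jackson kernel of degree at most $N$, a normalized square of a Fejér kernel. It is an even probability density on $[-\pi,\pi]$ with nonnegative Fourier coefficients, $J(0)\ge cN$ and $\int\theta^2J\le C/N^2$.

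Put $Q_x=(1-\eta)\delta_0+\eta J(\cdot-x)$. Then $r^2_{\mu_{Q_x}}$ is within $C\eta$ of $r_0^2=2-2K$ in $C^2$, uniformly in $x$ and $N$. The function $r_0$ crosses the level $\kappa$ in $(0,\pi)$ with positive slope. Fix a small interval around the crossing, and then a small $\eta>0$. By the intermediate value theorem, some $x$ in this interval satisfies $r_h(x)=\kappa$ with $h=\mu_{Q_x}$. Moreover $q_h'(x)\ge c$.

Let $Q=Q_x$ and $f=K(\cdot-x)$. Then $|f|\le1$, and
$$f(x)-\int f\,d\widetilde Q\ge\widetilde Q(\{0\})\,(1-K(x))\ge c .$$
Since $2v_h=1+q_h+|q_h-1|$, we have uniformly on $[-\pi,\pi]$
$$W_Qf(x+\theta)=c_1+c_2\sin\theta+c_3|\sin(\theta/2)|+O(\theta^2),\qquad c_3\ge c .$$

Let $\nu$ be the translate by $x$ of $\eta\cos(2N\theta)J(\theta)\,d\theta$, so that $|\nu|\le Q$. In the variable $\theta$, its cosine moments $\nu_j$ lie in $[0,1]$ and vanish outside $[N,3N]$. They sum to $\pi\eta J(0)\ge cN$. From
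$$|\sin(\theta/2)|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos j\theta}{4j^2-1},$$
we get $|\int W_Qf\,d\nu|\ge c/N-C/N^2$. On the other hand, $|\int g\,d\nu|\le\sqrt{3N\lambda_N}\,|g|\le2t|g|$ for every $g\in\mathcal A$. Therefore
$$\|W_Qf-g\|_{L^1(Q)}+2t|g|\ge c/N-C/N^2 .$$
So $\omega(t)\ge c/N(t)$ for small $t$, and Theorem 1 concludes. ∎

### A.6 Proof of Theorem 4

We take for $\mathcal Y$ the RKHS of $k$, and write $\|\cdot\|_{k'}$ for the RKHS norm of a kernel $k'$. We use three facts from Aronszajn (1950):

- $\|fg\|_{k'k''}\le\|f\|_{k'}\|g\|_{k''}$.
- If $mk'-k''$ is positive semi-definite, then $\|f\|_{k'}\le\sqrt m\,\|f\|_{k''}$.
- $\|f\|^2_{k'+k''}$ is the minimum of $\|f_1\|^2_{k'}+\|f_2\|^2_{k''}$ over decompositions $f=f_1+f_2$.

**Step 1: products.** Let $p(s)=1-\sqrt{1-s}=\sum_{j\ge1}p_js^j$. The $p_j$ are positive and sum to $1$, so $k_1=p(k_0)$ is a kernel with unit diagonal. Since $p_1=1/2$, we have $\|f\|_{k_1}\le\sqrt2\|f\|_{k_0}$.

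As $p=s/(2-p)$, Lagrange inversion shows that the coefficient of $s^j$ in $p^m$ is $\frac mjb_{j-m}$ for $j\ge m$, where
$$b_i=2^{-j-i}\binom{j+i-1}{i}.$$
Now $b_{i+1}/b_i=(j+i)/(2i+2)\ge1$ for $i\le j-2$. So $b_{j-m}\le b_{j-1}$, and $mp-p^m$ has nonnegative coefficients. Hence $mk_1-k_1^m$ is positive semi-definite, and
$$\|fg^m\|_{k_1}\le\sqrt{m+1}\ \|f\|_{k_1}\|g\|_{k_1}^m.\tag{6}$$
Also, $p_{m+1}/p_m=(2m-1)/(2m+2)$ implies that $m\sqrt{m+1}\,p_m$ decreases. Thus $\sqrt{m+1}\,p_m\le1/m$.

**Step 2: the weights are multipliers.** Let $\|h\|^2\le1+\kappa^2$, and put $A=1+\kappa^2+\|h\|^2\le4$. In the Huber case, write $h=g+\kappa u$ with $\|h\|^2=\|g\|_{k_1}^2+\|u\|_{\ell^2}^2$. In the pseudo-Huber case, set $g=h$ and $u=0$. Define
$$q=\sqrt{A-2g}=\sqrt A\,\Big(1-\sum_{m\ge1}p_m(2g/A)^m\Big).$$
The ratio $\tau=2\|g\|_{k_1}/A$ is at most $(1+\kappa^2)^{-1/2}\le1-\kappa^2/4$. By (6),
$$\|fq\|_{k_1}\le2\Big(1+\sum_{m\ge1}\frac{\tau^m}m\Big)\|f\|_{k_1}\le\Big(2+4\log\frac2\kappa\Big)\|f\|_{k_1}.$$

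For the pseudo-Huber loss, $\kappa v_h=q$. For the Huber loss, $\kappa v_h=\max(\kappa,r_h)$, with $r_h^2=q^2-2\kappa u$ and $q^2\ge\kappa^2+\|u\|_{\ell^2}^2$. Hence, pointwise,
$$|\kappa v_h-q|\le|r_h-q|\le2\kappa|u|/q ,$$
and $\|\kappa v_h-q\|_{\ell^2}\le2\kappa$. The second summand of $k$ then gives $\|f(\kappa v_h-q)\|_k\le2\|f\|_\infty\le2\|f\|_{k_1}$. In both cases,
$$\|fv_h\|_k\le\frac4\kappa\log\frac{2e}\kappa\ \|f\|_{k_1}\le\frac{B_\kappa}{\sqrt2}\,\|f\|_{k_0}.\tag{7}$$

**Step 3: decoding.** Fix a decision $a_0$. By the reproducing property, (1) minimizes
$$a\mapsto\big\langle v_{\bar h}\,(\Delta(a,\cdot)-\Delta(a_0,\cdot)),\ \bar h\big\rangle ,$$
and this formula extends the decoder to every $h\in\mathcal Y$. For any decision $a$, the function $f=\Delta(\mathrm{dec}(h),\cdot)-\Delta(a,\cdot)$ thus satisfies $\langle fv_{\bar h},\bar h\rangle\le0$. Lemma 1.1 and (7) give
$$\int f\,dP=\langle fv_{\bar h},\bar h\rangle\int\frac{dP}{v_{\bar h}}-\big\langle fv_{\bar h},\nabla F_P(\bar h)\big\rangle\le B_\kappa\sqrt{S(\bar h,P)}\le B_\kappa\sqrt{S(h,P)} .$$

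**Step 4: converse.** We may assume $|k_0(a,b)|<1$. Let $P_\eta=(1-\eta)\delta_a+\eta\delta_b$ and $h=\phi(a)$. Since $\rho$ is $\kappa$-Lipschitz, as $\eta\to0$,
$$S(h,P_\eta)\le\sup_{r\ge0}\{\eta\kappa r-(1-\eta)\rho(r)\}=(1+o(1))\,\eta^2\kappa^2/2 .$$
Let $f$ be the unit vector of $\operatorname{span}\{k_0(a,\cdot),k_0(b,\cdot)\}$ with $\int f\,dP_{\eta/2}=0$ and $f(b)>0$. Then $f(b)-f(a)\to\sqrt{1-k_0(a,b)^2}$.

Consider two decisions, with losses $0$ and $f$. Since $S(h,P_0)=0$ and $f(a)<0$, the decoder must select the second at $h$. Its regret under $P_\eta$ is $\frac\eta2(f(b)-f(a))$. Letting $\eta\to0$ gives the bound on $B$. ∎

### A.7 Proof of Theorem 5

Treat $(x_i,z_i,\epsilon_i)$ as i.i.d. observations. Each loss term in (3) is convex and $\kappa$-Lipschitz on $\mathcal H_{\mathcal K}$. By (2), its expectation is the Huber risk.

We use the stability argument of Bousquet and Elisseeff (2002). By $\Lambda$-strong convexity, replacing one observation moves $\hat h$ by at most $2\kappa/(\Lambda n)$. So the expected gap between the risk and the empirical risk of $\hat h$ is at most $2\kappa^2/(\Lambda n)$. Comparing objectives with any fixed $h$,
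$$\mathbb E\,\mathcal E(\hat h)\le\mathcal E(h)+\frac\Lambda2\|h\|^2_{\mathcal H_{\mathcal K}}+\frac{2\kappa^2}{\Lambda n}.\tag{8}$$
Thus $\mathbb E\,\mathcal E(\hat h)\le e_n$. Theorem 4 and Jensen's inequality give the first bound. The argument is identical for plain Huber regression.

Let $\hat h^{\setminus i}$ minimize (3) with the $i$-th term deleted. It is the solution for $n-1$ observations and parameter $\Lambda n/(n-1)\le2\Lambda$, so (8) gives $\mathbb E\,\mathcal E(\hat h^{\setminus i})\le e_n$. Let $r=\|\hat h^{\setminus i}(x_i)-\phi(z_i)\|$. If $r<\epsilon_i$, then $\hat h=\hat h^{\setminus i}$ and $i$ is not a support vector. By independence of $\epsilon_i$,
$$\mathbb P(i\text{ is a support vector})\le\mathbb E\min(1,r/\kappa)=\mathbb E\,\rho'(r)/\kappa .$$

Finally, let $P$ have a most likely label $a$, of mass $1-\eta$, and let $y\in\mathcal Y$. The label $z$ contributes a vector of norm $\rho'(r_y(z))\le\kappa$ to the integral defining $\nabla F_P(y)$. Hence $(1-\eta)\rho'(r_y(a))\le\|\nabla F_P(y)\|+\eta\kappa$, and by Lemma 1.1
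$$\int\rho'(r_y)\,dP\le2\eta\kappa+\sqrt{2S(y,P)} .$$
Apply this to $P=P_{Z|X=x_i}$ and $y=\hat h^{\setminus i}(x_i)$, take expectations with Jensen's inequality, and sum over $i$. ∎
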